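\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{{\bf E}\,}
\newcommand{\Prob}{{\bf P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\vep}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\HS}{{\rm HS}}

\begin{document}

\title{ON THE LOWER TAIL OF THE SPECTRAL NORM\\ OF GAUSSIAN BAND RANDOM MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Gaussian Hermitian or real symmetric $N\times N$ matrices $H$ whose entries vanish outside a band of width $b$, normalized so that the semicircle law has its edge at $2$. We determine, up to constant factors in the exponent, the probability that the spectral norm lies below this edge. If $b$ is large, $b^{-4/5}(\log b)^4\le\vep\le1/2$ and $N\ge Kb\vep^{-1/4}$ with a large constant $K$, then
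$$-\log\Prob\{\|H\|\le2-\vep\}\asymp Nb\,\vep^{11/4}.$$
Thus the cubic law of the invariant ensembles fails for long band matrices. For band matrices on a $d$-dimensional lattice, with a regular compactly supported profile and in a corresponding range of the parameters, the power of $\vep$ is $3-d/4$ if $d\le3$ and $2$ if $d\ge4$, with a logarithmic correction at $d=4$.
\end{abstract}

\section{Random matrices and small values of the norm}

The two tails of the spectral norm of a random matrix have different origins. The norm is unusually large when a single eigenvalue leaves the spectrum, and this can be detected by high moments. It is unusually small only when many eigenvalues are displaced together. The lower tail therefore measures how strongly the eigenvalues near the edge repel each other. In this paper we find the order of this tail for band random matrices.

\subsection{Gaussian invariant ensembles}

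Let $H$ belong to the Gaussian Unitary or Orthogonal Ensemble (GUE, GOE) of size $N$, with limiting spectrum $[-2,2]$. Then
\begin{equation}\label{cubic}
-\log\Prob\{\lmax(H)\le2-\vep\}\asymp N^2\vep^3,\qquad N^{-2/3}\ll\vep\le1/2.
\end{equation}
At one end of this range, (\ref{cubic}) is the left tail of the Tracy--Widom law \cite{TW}. At the other end it follows from the large deviation principle of Ben Arous and Guionnet \cite{BG}, and the rate was computed by Dean and Majumdar \cite{DM}. Uniform bounds of this order are due to Ledoux and Rider \cite{LR}. The power $3$ occurs in many other models and is interpreted as a third order phase transition \cite{MS}.

\subsection{Ensembles without invariance}

These results rest on the joint density of the eigenvalues or on tridiagonal models. Much less is known without such tools. Green function comparison gives left tail estimates for Wigner matrices at the level of polynomially small probabilities \cite{EX}. For Gaussian matrices with a variance profile, large deviations of $\lmax$ to the right are described in \cite{DGH}, and a large deviation upper bound for the eigenvalue distribution is proved in \cite{Gu}. Neither gives the behavior of the lower tail near the edge.

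\section{Band random matrices}

Let $b$ and $L\ge5b$ be integers. Let $\Lambda$ be the box $\{1,\dots,L\}^d$ or the torus $({\mathbb Z}/L{\mathbb Z})^d$, and put $N=L^d$. We fix an even function $\psi\ge0$ that vanishes outside $[-1/2,1/2]^d$ and satisfies one of two conditions:
\begin{itemize}
\item[(A)] $\psi$ is continuous, $\psi(0)>0$, and the Fourier transform of $\psi$ is integrable;
\item[(B)] $d=1$ and $\psi$ is the indicator of $[-1/2,1/2]$.
\end{itemize}
For $x,y\in\Lambda$ put
$$S_{xy}=s(x-y),\qquad s(x)=\psi(x/b)\Big/\sum_{y\in{\mathbb Z}^d}\psi(y/b).$$
On the torus, $x-y$ means the shortest representative. The band matrix $H$ is the centered Gaussian real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrix with
\begin{equation}\label{cov}
\E H_{xy}H_{x'y'}=S_{xy}\left(\delta_{xy'}\delta_{yx'}+{\bf 1}_{\beta=1}\,\delta_{xx'}\delta_{yy'}\right).
\end{equation}

Case (B) on the box, with $\beta=2$ and odd $b$, is the ensemble of Khorunzhy \cite{K}. He showed that $\limsup\|H\|\le2$ when $b\gg(\log N)^3$. The condition was relaxed in \cite{K2}, and the right one is $b\gg\log N$ \cite{S,BvH}. Sodin \cite{S} showed for periodic matrices with unimodular entries that the scale of the edge is $\max(N^{-2/3},b^{-4/5})$, as predicted by Silvestrov \cite{Si}. Later works treat edge statistics in higher dimensions and for other profiles \cite{LZ1,LZ2}, rigidity of the eigenvalues \cite{YY}, and upper tail bounds \cite{BrH}.

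We know of no matching bounds for the lower tail. For $d=1$, concentration of measure in the manner of \cite{GZ} leads to the exponent $Nb\vep^{7/2}$, while shrinking all the entries costs $Nb\vep^2$. It turns out that neither is sharp, and neither is the natural guess $Nb\vep^3$. Define
\begin{equation}\label{rate}
I(\vep)=N\vep^2\min\{N\vep,\ b^dD(\vep)\},\qquad
D(\vep)=\begin{cases}\vep^{1-d/4},&d\le3,\\ 1/\log(2/\vep),&d=4,\\ 1,&d\ge5,\end{cases}
\end{equation}
and
$$\vep_*=\max\{N^{-2/3}(\log b)^2,\ b^{-\kappa}(\log b)^4\},$$
where $\kappa=4/5$ for $d=1$ and $\kappa=d$ for $d\ge2$. Our main result is the following.

\begin{theorem}\label{main}
There are positive constants $c,C,K,b_0$, depending only on $d$ and $\psi$, with the following property. Let $b\ge b_0$ and $\vep_*\le\vep\le1/2$. Let $\Lambda$ be a torus, or a box with $L\ge Kb\vep^{-1/4}$. Then
\begin{equation}\label{mainineq}
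e^{-CI(\vep)}\le\Prob\{\|H\|\le2-\vep\}\le e^{-cI(\vep)}.
\end{equation}
On the torus the same bounds hold with $\lmax(H)$ in place of $\|H\|$.
\end{theorem}

There is no upper restriction on $N$. If $L\ge b\vep^{-1/4}$, then the condition $\vep\ge\vep_*$ reduces to $\vep\ge b^{-\kappa}(\log b)^4$, and $I(\vep)\asymp Nb^d\vep^2D(\vep)$. In particular, for the ensemble of \cite{K},
$$-\log\Prob\{\|H\|\le2-\vep\}\asymp Nb\,\vep^{11/4}$$
in the range stated in the abstract. On the one-dimensional torus the theorem also describes the passage from this law to (\ref{cubic}) at $\vep\asymp(b/N)^4$. For $d=1$ the cutoff $\vep_*$ is the scale of the edge up to a logarithmic factor. We do not treat $\vep<\vep_*$, and we do not identify the constants.

The exponents can be guessed as follows. Eigenvalues within $\vep$ of the edge should interact over distances $\ell=b\vep^{-1/4}$. A cube of this side holds $n=\ell^d\vep^{3/2}$ of them, and expelling $n$ eigenvalues of a log-gas costs $n^2$. The total cost $Nn^2/\ell^d$ equals $Nb^d\vep^{3-d/4}$. For $d>4$ it is cheaper to shrink all the entries. In the physics literature the one-dimensional edge is related to a matrix diffusion in a cubic potential \cite{FL}, a system of the kind considered in \cite{MP}. The number $11/4$ can also be anticipated from that picture, which we do not use.

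To prove the upper bound we integrate by parts under the law conditioned on $\|H\|\le a<2$, using the resolvent at a real point $z\in(a,2)$. The self-consistent equation has no real solution there, so its defect must be paid by the boundary term. Boundary terms of this kind are familiar for log-gases \cite{BEMN}. Here they involve the eigenvectors, under a conditioning of exponentially small probability. The key observation is that the estimates we need define convex sets, so they survive the conditioning by the Gaussian correlation inequality. For the lower bound we move $H$ along a band truncation of its resolvent and compute the cost of this change of variables.

Section 3 presents the first argument for the GUE, where it takes a few lines. Theorem \ref{main} is proved in Section 4. Section 5 contains auxiliary statements.

Below, $c$ and $C$ denote positive constants that may change from line to line, and $b$ is large. We write $\circ$ for the entrywise product, $M_{JJ'}$ for a block of a matrix $M$, and $|x|$ for the maximum norm of a point.

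\section{Lower tail of GUE matrices}

\begin{lemma}
For the GUE with $\E|H_{xy}|^2=1/N$, all $N$ and $0<\vep\le2$,
$$\Prob\{\lmax\le2-\vep\}\le\exp\left\{-N^2\left(\frac{\vep^3}{12}-\frac{\vep^4}{128}\right)\right\}.$$
\end{lemma}

{\it Proof.} Let $G=(z-H)^{-1}$ with real $z$, and $\gamma=N^{-1}\Tr G$. Let $\chi$ be a bounded Lipschitz function that vanishes on a neighborhood of $[z,\infty)$. Integration by parts (\ref{ibp}) in $\E\chi(\lmax)\Tr HG$ gives
$$N^2\,\E\left\{\chi(\lmax)(\gamma^2-z\gamma+1)\right\}=-\E\frac{\chi'(\lmax)}{z-\lmax}.$$
Since $\gamma$ is real, $\gamma^2-z\gamma+1\ge1-z^2/4$. Let $\chi$ tend to the indicator of $(-\infty,a]$, where $a<z$. For the distribution function $F$ of $\lmax$ we obtain
$$F'(a)\ge N^2(z-a)(1-z^2/4)F(a).$$
It remains to take $a=2-t$, $z=2-t/2$ and to integrate over $0<t<\vep$. $\Box$

\medskip
The constant $1/12$ is that of the Tracy--Widom tail. For band matrices, the factor $N^{-1}(z-\lmax)^{-1}$ is replaced by a matrix element of $S\circ G$. Both halves of Theorem \ref{main} come down to estimating this matrix.

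\section{Lower tail of band random matrices}

\subsection{Main technical propositions and proof of Theorem \ref{main}}

For $0<\eta\le1$ put
$$
\Gamma(\eta)=\frac1{N\eta}+\frac1{b^dD(\eta)},\qquad
\rho(\eta)=\frac1{N\sqrt\eta}+\frac1{b^d}\begin{cases}\eta^{-1/4},&d=1,\\ \log(2/\eta),&d=2,\\ 1,&d\ge3.\end{cases}
$$
Directly from these definitions,
\begin{equation}\label{rel}
cb^{-d}\le\rho\le C\Gamma,\qquad \Gamma\le C\rho/\sqrt\eta,\qquad I(\eta)\asymp N\eta^2/\Gamma\ge c(\eta/\rho)^2 .
\end{equation}
Fix a large constant $C_0$. We call $\eta\in(0,1]$ {\it admissible} if $\rho(\eta)\le C_0\eta(\log b)^{-3}$. Every $\eta\in[\vep_*/4,1]$ is admissible. For admissible $\eta$ we have $\eta\ge b^{-d}$, $\Gamma(\eta)\le1$, and $I(\eta)\to\infty$ as $b\to\infty$.

Let $G_\eta=(2+\eta-H)^{-1}$. On the torus, let $U_\xi$ be the diagonal matrix with entries $e^{{\rm i}\xi\cdot x}$, where $\xi\in(2\pi/L){\mathbb Z}^d\cap(-\pi,\pi]^d$.

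\begin{lemma}\label{res}
Let $\Lambda$ be a torus with $N\le b^{C_0}$, let $\eta$ be admissible, and fix $A>0$. For any given $J\subset\Lambda$ and $\xi$, the following hold with probability at least $1-b^{-A}$, with $C$ depending on $A$:
\begin{align}
\|H\|&\le2+\eta/2,\label{e1}\\
\|(G_\eta)_{JJ}\|&\le C\left(1+|J|\,\Gamma(\eta)\right),\label{e2}\\
\max_{x\ne y}|(G_\eta)_{xy}|^2&\le C\rho(\eta)\log b,\label{e3}\\
\|U_\xi G_\eta U_\xi^*-G_\eta\|&\le Cb|\xi|\,\eta^{-5/4}.\label{e4}
\end{align}
Moreover,
\begin{equation}\label{e5}
\E\Big\{{\bf 1}_{\|H\|\le2+\eta/2}\sum_{x\ne y}|(G_\eta)_{xy}|^4\Big\}\le CN\,\Gamma(\eta).
\end{equation}
\end{lemma}

Since $A$ is arbitrary, these bounds hold simultaneously for polynomially many $J$, $\xi$ and $\eta$. We prove Lemma \ref{res} in Subsection 4.4 and deduce the next two lemmas from it.

\begin{lemma}\label{up}
Let $N\le b^{C_0}$ and let $\vep$ be admissible. If $\Lambda$ is a torus, or a box with $L\ge Kb\vep^{-1/4}$, then $\Prob\{\|H\|\le2-\vep\}\le e^{-cI(\vep)}$.
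\end{lemma}

\begin{lemma}\label{low}
Let $N\le b^{C_0}$ and let $\vep$ be admissible. If $\Lambda$ is a torus, then $\Prob\{\|H\|\le2-\vep\}\ge e^{-CI(\vep)}$.
\end{lemma}

{\it Proof of Theorem \ref{main}.} We prove (\ref{mainineq}) for $\vep_*/4\le\vep\le1/2$. The matrix on a box of side $L$ is a principal submatrix of the matrix on the torus of side $2L$. Hence Lemma \ref{low} holds for boxes too. Put $L_1=b^{d+2}$. If $L\le10L_1$, the two lemmas give (\ref{mainineq}).

Let $L>10L_1$. For all sides $L'\ge L_1$ the number $\vep$ is admissible and $I(\vep)\asymp L'^db^d\vep^2D(\vep)$. The set $\Lambda$ contains at least $cN/L_1^d$ disjoint boxes of side $L_1$. The corresponding submatrices are independent, and Lemma \ref{up} gives the upper bound.

For the lower bound, choose $\ell\in[L_1,2L_1]$ with $L/\ell$ an integer. Let $\chi_j(x)=\prod_i\cos\frac\pi2(x_i/\ell-j_i)$ on the cube $Q_j=\{x\in\Lambda:|x-\ell j|\le\ell\}$, and $\chi_j=0$ elsewhere. There are at most $CN/L_1^d$ such cubes, and $\sum_j\chi_j^2=1$. Suppose that $\|H_{Q_jQ_j}\|\le2-2\vep$ for every $j$. Then $\|\sum_j\chi_jH\chi_j\|\le2-2\vep$, and all entries of $H$ are bounded by $2$. The matrix $H-\sum_j\chi_jH\chi_j$ has entries $\frac12H_{xy}\sum_j(\chi_j(x)-\chi_j(y))^2$, so its norm is at most $Cb^d(b/\ell)^2\le\vep$. By the correlation inequality (\ref{gci}) and Lemma \ref{low},
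$$\Prob\{\|H\|\le2-\vep\}\ge\prod_j\Prob\{\|H_{Q_jQ_j}\|\le2-2\vep\}\ge e^{-CI(\vep)}.$$

It remains to bound the tail of $\lmax$ from above on the torus. Write $H=H^\circ+\tau$, where $\tau=N^{-1}\Tr H$. The variable $\tau$ is independent of $H^\circ$ and has variance at most $C/(Nb^d)$. By (\ref{twosided}),
$$\Prob\{\lmax(H^\circ)\le2-\vep/2\}^2\le\Prob\{\|H^\circ\|\le2-\vep/2\}\le2\,\Prob\{\|H\|\le2-\vep/4\}.$$
Also $\Prob\{\tau\le-\vep/2\}\le e^{-cNb^d\vep^2}\le e^{-c'I(\vep)}$. These two bounds give the claim. $\Box$

\subsection{Integration by parts and the upper bound}

Here we prove Lemma \ref{up}. We write $\Gamma=\Gamma(\vep)$ and $\rho=\rho(\vep)$.

{\it Step 1. A weight.} There is a function $\varphi:\Lambda\to[0,1]$ such that
\begin{equation}\label{weight}
\sum_x\varphi_x\ge cN,\qquad 2\sum_x\sqrt{\varphi_x(S\varphi)_x}\ge(2-\vep/8)\sum_x\varphi_x .
\end{equation}
On the torus take $\varphi=1$. On the box take $\varphi_x=\zeta(x/L)^4$, where $\zeta$ is a fixed nonzero smooth function with values in $[0,1]$ and compact support in $(0,1)^d$. Put $h=b/L$. Since $s$ is even, Taylor's formula gives $|s*\varphi-\varphi|\le Ch^2(\sqrt\varphi+h^2)$ on ${\mathbb Z}^d$. Considering separately the cases $\sqrt\varphi\ge h^2$ and $\sqrt\varphi<h^2$, we get $|\sqrt{s*\varphi}-\sqrt\varphi|\le Ch^2$. Hence
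$$2\sum\sqrt{\varphi\,(s*\varphi)}=2\sum\varphi-\sum\left(\sqrt{s*\varphi}-\sqrt\varphi\right)^2\ge2\sum\varphi-Ch^4N .$$
As $h^4\le K^{-4}\vep$, (\ref{weight}) holds for large $K$.

{\it Step 2. The identity.} Fix $a\in[2-\vep,2-\vep/2]$ and let $\nu$ be the law of $H$ conditioned on $\|H\|\le a$. Put $z=2-\vep/4$ and $G=(z-H)^{-1}$. On the support of $\nu$,
\begin{equation}\label{compare}
1/4\le G\le6\,G_\vep,\qquad\|G\|\le4/\vep .
\end{equation}
Let $X=(a-\|H\|)_+$ and $w_x=\varphi_x/G_{xx}\le4$. We apply (\ref{ibp}) to the explicit factor $H$ in
$$\E\Big\{X\sum_xw_x(HG)_{xx}\Big\}=\E\Big\{X\sum_x\varphi_x\left(z-1/G_{xx}\right)\Big\}.$$
Write $t_x=\sum_yS_{xy}|G_{xy}|^2$. By (\ref{cov}), the derivative of $G$ contributes $\varphi_x\sum_yS_{xy}G_{yy}+(2/\beta-1)w_xt_x$ to the sum over $x$, and the derivative of $w_x$ contributes $-(2/\beta)w_xt_x$. Almost everywhere, the derivative of $\|H\|$ in a direction $V$ is $\Tr QV$ with $Q$ of trace norm at most one. So the derivative of $X$ gives a term bounded by $8\|S\circ G\|\,{\bf 1}_{\|H\|<a}$. Dividing by $\Prob\{\|H\|\le a\}$, we obtain
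\begin{equation}\label{loop}
{\bf E}_\nu\{X{\cal L}\}\le8\,{\bf E}_\nu\|S\circ G\|,\qquad
{\cal L}=\sum_x\Big(\frac{\varphi_x}{G_{xx}}+(S\varphi)_xG_{xx}-z\varphi_x-w_xt_x\Big).
\end{equation}
The inequality between the arithmetic and geometric means and (\ref{weight}) give
\begin{equation}\label{defect}
{\cal L}\ge cN\vep-4\sum_xt_x .
\end{equation}

{\it Step 3. Estimates under the conditioned law.} Let ${\cal K}$ be the set of matrices such that $\|H\|\le2+\vep/2$ and such that both $H$ and $-H$ satisfy
\begin{equation}\label{good}
\|(G_\vep)_{JJ}\|\le C(1+|J|\Gamma),\qquad\|(G_\vep)_{JJ}\|_{\HS}^2\le Cb^{2d}\rho\log b
\end{equation}
for all rectangles $J\subset\Lambda$ with sides at most $2b$. On the torus $\Prob({\cal K})\ge1-b^{-A}$ by (\ref{e1})--(\ref{e3}), where (\ref{e2}) with $|J|=1$ controls the diagonal entries. The same is true on the box. Indeed, by the Schur complement formula its resolvent is dominated by the corresponding block of the resolvent on the torus of side $2L$.

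The inverse is operator convex, and both norms in (\ref{good}) are convex and monotone on positive matrices. Therefore ${\cal K}$ is convex and symmetric, and (\ref{gci}) yields
$$\nu({\cal K})\ge\Prob({\cal K})\ge1-b^{-A}.$$
On this event $G$ also satisfies (\ref{good}) with a larger $C$, by (\ref{compare}). The band is covered by $O(N/b^d)$ sets $J\times J$, so $\sum_xt_x\le CN\rho\log b=o(N\vep)$. Thus ${\cal L}\ge cN\vep$. By Lemma \ref{schur}, we also have $\|S\circ G\|\le C\Gamma$ with $\nu$-probability at least $1-2b^{-A}$.

{\it Step 4. Iteration.} By (\ref{compare}), all quantities in (\ref{loop}) are bounded by a fixed power of $b$. For large $A$ the exceptional events are therefore negligible, and we get
$${\bf E}_\nu X\le\delta/2,\qquad\delta=C\Gamma/(N\vep).$$
By Markov's inequality, $\Prob\{\|H\|\le a-\delta\}\le\frac12\Prob\{\|H\|\le a\}$. Starting from $a=2-\vep/2$, we can apply this $\lfloor\vep/(2\delta)\rfloor\ge cI(\vep)$ times without passing $2-\vep$. Lemma \ref{up} is proved.

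\subsection{Change of variables and the lower bound}

Here we prove Lemma \ref{low}. Three large constants $A_1,A_2,A_3$ will be chosen in this order.

Suppose first that $b^d\Gamma(\vep)\le A_3$, so that $I(\vep)\asymp Nb^d\vep^2$. The law of $(1-3\vep/4)H$ has relative entropy at most $CNb^d\vep^2$ with respect to that of $H$. By (\ref{e1}), it gives probability at least $1/2$ to the ball of radius $2-\vep$. The entropy inequality then gives the lemma.

From now on $b^d\Gamma(\vep)>A_3$, which implies $\vep\le C/A_3$. Put
$$\eta=A_2\vep\le1/2,\qquad G=G_\eta,\qquad\Gamma=\Gamma(\eta)\ge c\,\Gamma(\vep)/A_2,\qquad\theta=A_1\vep/\Gamma .$$
Let $\Theta_{xy}=b^{-d}\prod_i(1-|x_i-y_i|/r)_+$, where $r=\lfloor cb\rfloor$ is so small that $\Theta_{xy}\le CS_{xy}$. For every matrix $M$,
\begin{equation}\label{theta}
\Theta\circ M=\frac1N\sum_\xi\hat\Theta(\xi)\,U_\xi MU_\xi^*=\frac1{b^dr^d}\sum_J{\bf 1}_JM{\bf 1}_J ,
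\end{equation}
where $J$ runs over all cubes of side $r$. Here $\hat\Theta\ge0$ is a Fej\'er kernel, and $\hat\Theta(\xi)\ge c$ for $b|\xi|\le1$. We use the map
$$T(H)=H-\Psi(H),\qquad\Psi(H)=\theta\,\Theta\circ G,$$
which preserves the band structure.

{\it Step 1. The map lowers the edge.} Put $\eta_\xi=\eta+C'(b|\xi|)^4$ with a large constant $C'$. With probability $1-o(1)$, we have $\|H\|\le2+\vep$, and (\ref{e4}) holds at $\eta_\xi$ for all $\xi$ with $\eta_\xi\le1$. We claim that then
\begin{equation}\label{lowered}
\lmax(T(H))\le2-3\vep .
\end{equation}
Since $\Psi\ge0$, it is enough to consider unit vectors $u$ with $u^*Hu>2-3\vep$. Jensen's inequality gives $u^*G_{\eta_\xi}u\ge(\eta_\xi+3\vep)^{-1}\ge(2\eta_\xi)^{-1}$. As $G\ge G_{\eta_\xi}$,
$$u^*U_\xi GU_\xi^*u\ge\frac1{2\eta_\xi}-Cb|\xi|\,\eta_\xi^{-5/4}\ge\frac1{4\eta_\xi}.$$
We insert this in (\ref{theta}) and get
$$u^*(\Theta\circ G)u\ge\frac cN\sum_{b|\xi|\le c}\frac1{\eta+(b|\xi|)^4}
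\ge c\Big(\frac1{N\eta}+\frac1{b^d}\int_{|t|\le c}\frac{dt}{\eta+|t|^4}\Big)\ge c_1\Gamma .$$
The second inequality comes from the term $\xi=0$ and from the monotonicity of the summand in the positive orthant. The constant $c_1$ does not depend on $A_1,A_2,A_3$. The choice $A_1=4/c_1$ gives (\ref{lowered}).

{\it Step 2. The Jacobian.} The set ${\cal K}_1=\{\|H\|\le2+\vep,\ \|\Theta\circ G\|\le C\Gamma\}$ is convex. It has probability $1-o(1)$ by (\ref{e2}) and the second formula in (\ref{theta}). The derivative $\Psi'[V]=\theta\,\Theta\circ(GVG)$ preserves the order of Hermitian matrices. Hence on ${\cal K}_1$
$$\|\Psi'[V]\|\le\theta\,\|\Theta\circ G^2\|\,\|V\|\le\frac{CA_1}{A_2}\|V\|\le\frac12\|V\|$$
for large $A_2$. So $T$ is injective on ${\cal K}_1$, and the eigenvalues $\mu_i$ of $\Psi'$ satisfy $|\mu_i|\le1/2$.

Equip the space of band matrices with the Euclidean norm $|V|_S^2=\frac\beta2\sum|V_{xy}|^2/S_{xy}$, for which $H$ is a standard Gaussian vector. Let $\|\Psi'\|_2$ be the corresponding Hilbert--Schmidt norm. Since $\sum|\mu_i|^2\le\|\Psi'\|_2^2$, we have $\log\det(1-\Psi')\ge-\Tr\Psi'-\|\Psi'\|_2^2$. For any event ${\cal G}\subset{\cal K}_1$, the change of variables formula gives
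\begin{equation}\label{change}
\Prob(T({\cal G}))\ge\E\Big\{{\bf 1}_{\cal G}\exp\big(Y-|\Psi|_S^2-\|\Psi'\|_2^2\big)\Big\},\qquad Y=\langle H,\Psi\rangle_S-\Tr\Psi'.
\end{equation}

{\it Step 3. The cost.} Let $B_{xy}=|G_{xy}|^2$. We have $\|\Psi'\|_2^2={\bf E}_V|\Psi'[V]|_S^2$, where $V$ is an independent copy of $H$. Therefore
$$|\Psi|_S^2\le C\theta^2\Tr SB,\qquad\|\Psi'\|_2^2\le C\theta^2\Tr SBSB\le C\theta^2\|SB\|_{\HS}^2 .$$
We separate the diagonal of $B$ and use $\|S\|\le1$ and $S_{xy}\le Cb^{-d}$. When $\|H\|<2+\eta/2$ and $\max_xG_{xx}\le C$, both quantities are at most
$$C\theta^2\Big(Nb^{-d}+\sum_{x\ne y}|G_{xy}|^4\Big).$$
Extend $\Psi$ to all $H$ by continuing the function $(2+\eta-\lambda)^{-1}$ by constants outside $|\lambda|\le2+\eta/2$. The extension and its Lipschitz constant are bounded by a fixed power of $b$. By (\ref{e1}), (\ref{e2}), (\ref{e5}) and (\ref{div}),
$$\E Y^2\le\E|\Psi|_S^2+\E\|\Psi'\|_2^2\le C\theta^2N\Gamma\le CI(\vep).$$
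So the exponent in (\ref{change}) is at least $-CI(\vep)$ with probability at least $3/4$.

{\it Step 4. Both edges.} With probability $1-o(1)$ we have $|N^{-1}\Tr H|\le\vep/2$ and, for large $A_3$,
$$0\le N^{-1}\Tr\Psi\le C\theta b^{-d}\le CA_1A_2\,\vep/A_3\le\vep/2 .$$
Let ${\cal G}$ be the intersection of the events of all four steps. Then $\Prob({\cal G})\ge1/2$. By (\ref{lowered}), the traceless part of every matrix in $T({\cal G})$ has largest eigenvalue at most $2-2\vep$. Now (\ref{change}) and (\ref{twosided}) give
$$\Prob\{\|H^\circ\|\le2-2\vep\}\ge\Prob\{\lmax(H^\circ)\le2-2\vep\}^2\ge e^{-CI(\vep)}.$$
The independent event $|N^{-1}\Tr H|\le\vep$ has probability at least $1/2$. Lemma \ref{low} is proved.

\subsection{Estimates of the generalized moments}

Here we prove Lemma \ref{res}. Moments with diagonal matrices inserted between powers of $H$ were used in \cite{K}. We estimate such moments by reducing Wick diagrams, as in \cite{O,S,LZ2}. The idea of counting diagrams by comparison with a small Gaussian matrix comes from \cite{BvH}.

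Write $z=2+\eta$, $\rho=\rho(\eta)$, $\Gamma=\Gamma(\eta)$, and put
$$\tilde G=\sum_{k=0}^{n}z^{-k-1}H^k,\qquad n=\lceil C_1\eta^{-1}\log b\rceil .$$
On the event (\ref{e1}), $\|G_\eta-\tilde G\|$ is smaller than any prescribed negative power of $b$ if $C_1$ is large. So it suffices to prove (\ref{e1}), and the other bounds for $\tilde G$. For $q\le q_0=2\lceil\log b\rceil$ consider
$${\cal M}(x_1,\dots,x_q)=\E\,\tilde G_{x_1x_2}\tilde G_{x_2x_3}\cdots\tilde G_{x_qx_1}.$$
Admissibility gives $qn\rho\to0$.

\subsubsection{Reduction to schemes}

Take a polygon made of $q$ consecutive segments with $k_1,\dots,k_q$ sides, and mark the initial point of each segment. By Wick's formula, $\E\prod_j(H^{k_j})_{x_jx_{j+1}}$ is a sum over the gluings of the sides in pairs. Paired sides have opposite directions if $\beta=2$, and arbitrary directions if $\beta=1$. A gluing produces a connected graph, each edge of which is traversed twice by the boundary of the polygon. Its contribution is the product of $S$ over the edges, summed over the labelings of the vertices in which the $j$-th mark has label $x_j$. All contributions are nonnegative.

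Delete unmarked leaves as long as possible, and then suppress the unmarked vertices of degree two. We obtain a gluing $\Sigma$ in which every unmarked vertex has degree at least three. We call it a {\it scheme}. Let it have $v$ vertices and $f$ edges. The number $g=f-v+1$ is unchanged by the reduction. The inequality $2f\ge3(v-q)$ shows that $f=O(g+q)$. If $f\ge1$, then even $2f\ge3v-2q$. In all cases
\begin{equation}\label{vertices}
v-1\le2g+2q .
\end{equation}

There are at most $C^{g+q}(g+q)^g$ schemes with a given $g$. To see this, let $W$ be the $f\times f$ GOE matrix with unit off-diagonal variance. Each gluing of a $2f$-gon with $v$ vertices contributes $f^v$ to $\E\Tr W^{2f}\le f(Cf)^f$. So there are at most $C^ff^g$ such gluings. The marks can be placed in at most $2^{2f+q}$ ways.

A gluing is recovered from its scheme by subdividing the edges and then inserting a plane tree at each point of each segment, the two endpoints included. The rows of $S$ sum to one. So, with the weights $(2+\eta')^{-k_j-1}$, each insertion contributes the Catalan series $m=m(\eta')$, the smaller root of $m+1/m=2+\eta'$. Each edge of the scheme then carries the kernel
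$$R=\sum_{t\ge1}m^{2t-2}S^t .$$
As $m\le1$, the total weight of all gluings with scheme $\Sigma$ is at most
$$\val(\Sigma)=\sum_{\text{labelings}}\ \prod_{\text{edges }\{x,y\}}R_{xy}.$$
For a scheme with parameter $g$ we choose $\eta'=\eta_g=\eta+g/(qn)$. In ${\cal M}$ we have $\sum k_j\le qn$. Therefore only $g\le qn/2$ occur, $\eta_g\le2$, and replacing $z$ by $2+\eta_g$ costs a factor at most $e^g$. Thus
$$0\le{\cal M}\le\sum_\Sigma e^{g}\val(\Sigma).$$

We shall use the following {\it summation rule}. Let $0\le p\le q$. Suppose that a given sum of the values $\val(\Sigma)(x_1,\dots,x_q)$ with nonnegative coefficients is at most
\begin{equation}\label{rule}
C^{g+q}\,Z\,(\rho/\eta_g)^{(g-p)_+}
\end{equation}
for every scheme. Then the same sum of the values of ${\cal M}$ is at most $C^qq^pZ$. Indeed, $(g+q)/\eta_g\le qn$, so
$$(g+q)^g(\rho/\eta_g)^{(g-p)_+}\le q^pe^g(qn\rho)^{(g-p)_+},$$
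and the sum over $g$ is dominated by a geometric series.

By Lemma \ref{walk}, the kernel satisfies
\begin{equation}\label{kernel}
\sum_yR_{xy}\le C\eta_g^{-1/2},\qquad R_{xy}\le C\rho,\qquad\sum_yR_{xy}^2\le C\Gamma .
\end{equation}

\subsubsection{The norm and the commutator}

Choose a spanning tree of $\Sigma$ and bound the remaining $g$ edges by $C\rho$. Summing over all labels and using (\ref{vertices}), we get (\ref{rule}) with $p=0$ and $Z=N\eta^{-q}$.

Take $q=1$ and use $\eta/4$ in place of $\eta$. By positivity, $\E\Tr H^k\le CN\eta^{-1}(2+\eta/4)^k$ for all $k\le n$. Markov's inequality with the largest even $k\le n$ proves (\ref{e1}), provided $C_1$ is large.

Now let $q=q_0$ and $\alpha=c\eta^{1/4}/b$. The Hermitian matrix $\Delta=U_\xi\tilde GU_\xi^*-\tilde G$ is obtained by multiplying $\tilde G_{xy}$ by a deterministic factor of modulus at most $C|\xi|\alpha^{-1}e^{\alpha|x-y|}$. In a labeled scheme, $\sum_j|x_j-x_{j+1}|$ is at most twice the total length of the edges. By Lemma \ref{walk}, the first two bounds in (\ref{kernel}) also hold for $R_{xy}e^{2\alpha|x-y|}$. So the same argument gives
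$$\E\Tr\Delta^q\le N\left(\frac{C|\xi|}{\alpha\eta}\right)^q,$$
and (\ref{e4}) follows by Markov's inequality.

\subsubsection{Blocks}

For a function $F\ge0$ on $\Lambda$, let $\|F\|_*$ be the least $a$ such that $F\le a\eta_g+F_1$ for some $F_1\ge0$ with $\sum_xF_1(x)\le a/\Gamma$. This functional is monotone, homogeneous and subadditive. If $\|F\|_*=a$, then (\ref{kernel}) gives
$$RF\le Ca\sqrt{\eta_g}+RF_1,\qquad\sum_x(RF_1)(x)^2\le Ca^2/\Gamma,\qquad RF_1\le Ca\rho/\Gamma\le Ca .$$
In terms of $[h]=\max\{\|h^2\|_*^{1/2},\ \sup h\}$, this says that $[RF]\le C\|F\|_*$. The inequality $2h_1h_2\le th_1^2+t^{-1}h_2^2$ shows that $\|h_1h_2\|_*\le[h_1][h_2]$. Consequently,
\begin{equation}\label{product}
[R(h_1\cdots h_l)]\le C\,[h_1]\cdots[h_l]\qquad\text{for all }l\ge2 .
\end{equation}
We also have $[1]\le C\eta_g^{-1/2}$ and $[{\bf 1}_J]^2\le1+|J|\Gamma$.

Let all marks be summed over $J$. Root a spanning tree at the first mark and bound the other edges by $C\rho$. Attach a factor $1$ to each of the $2g$ ends of these edges, and two factors ${\bf 1}_J$ to each mark. Sum over the labels from the leaves towards the root, so that each vertex receives one more factor from each of its children. A vertex other than the root is marked or has degree at least three. It therefore carries at least two factors, and (\ref{product}) applies. At the root we bound the factors by their suprema. The result is at most
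$$C^{g+q}\,|J|\,(1+|J|\Gamma)^q(\rho/\eta_g)^g.$$
The summation rule gives $\E\Tr(\tilde G_{JJ})^q\le|J|\,C^q(1+|J|\Gamma)^q$. With $q=q_0$ this proves (\ref{e2}).

\subsubsection{Individual entries}

Let $q=2p$ and let the marks carry the labels $x\ne y$ alternately, so that ${\cal M}=\E|\tilde G_{xy}|^{2p}$. A scheme contributes only if no vertex carries marks of both kinds. Merge the marked vertices into two vertices, also called $x$ and $y$. The boundary of the polygon crosses every cut between them at least $2p$ times. Hence each such cut has at least $p$ edges.

Let $v'\le v-2$ be the number of unmarked vertices and put $j=f-v'-p$. Then $j\ge g-p$. Counting degrees gives $2f\ge3v'+2p$, that is, $j\ge v'/2$. Using a spanning forest rooted at $x$ and $y$, we obtain
$$\val(\Sigma)\le C^{g+q}\eta_g^{-v'/2}\rho^{p+j}\le C^{g+q}\rho^p(\rho/\eta_g)^j .$$
So $\E|\tilde G_{xy}|^{2p}\le(Cp\rho)^p$. With $2p=q_0$ this proves (\ref{e3}).

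Finally, let $p=2$ and sum over $y$ as well. If $j\ge(v'+1)/2$, a spanning tree gives the bound
$$C^g\eta_g^{-(v'+1)/2}\rho^{j+1}\le C^g\rho\,(\rho/\eta_g)^j .$$
Otherwise $j=v'/2$, and the vertex $y$ has degree exactly two. By the cut property, the graph stays connected when $y$ is removed. The sum over the label of $y$ is at most $C\Gamma$, by the Cauchy--Schwarz inequality and (\ref{kernel}). The rest of the graph gives $C^{g+q}(\rho/\eta_g)^j$. In both cases (\ref{rule}) holds with $Z=\Gamma$. Thus $\sum_{y\ne x}\E|\tilde G_{xy}|^4\le C\Gamma$, which gives (\ref{e5}). Lemma \ref{res} is proved.

\section{Auxiliary propositions}

\subsection{Gaussian measures}

Let $V$ be an independent copy of $H$ and let $\partial_V$ be the derivative in the direction $V$. For Lipschitz $F$, Gaussian integration by parts reads
\begin{equation}\label{ibp}
\E H_{xy}F(H)=\E V_{xy}\,\partial_VF(H).
\end{equation}
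If $x$ is a standard Gaussian vector and $\Psi$ is a Lipschitz vector field, then \cite[Section 1.3]{N}
\begin{equation}\label{div}
\E\big(\langle x,\Psi\rangle-\Tr\Psi'\big)^2\le\E|\Psi|^2+\E\|\Psi'\|_2^2 .
\end{equation}

Let $\gamma$ be the standard Gaussian measure on ${\mathbb R}^n$ and let ${\cal A},{\cal B}$ be convex sets. The correlation inequality
\begin{equation}\label{gci}
\gamma({\cal A}\cap{\cal B})\ge\gamma({\cal A})\gamma({\cal B})
\end{equation}
was proved by Royen \cite{R} for sets symmetric about the origin. Nakamura and Tsuji \cite{NT} extended it to centered convex sets, that is, those with $\int_{\cal A}x\,d\gamma=\int_{\cal B}x\,d\gamma=0$.

We use this extension only through the following consequence. On the torus, for $a>0$ and $H^\circ=H-N^{-1}\Tr H$,
\begin{equation}\label{twosided}
\Prob\{\|H^\circ\|\le a\}\ge\Prob\{\lmax(H^\circ)\le a\}^2 .
\end{equation}
Indeed, the convex set ${\cal A}=\{H:\lmax(H^\circ)\le a\}$ and the law of $H$ are invariant under translations of the torus and under conjugation by diagonal sign matrices. So $\E H{\bf 1}_{\cal A}$ is a scalar matrix. Its trace is zero, because $\Tr H$ is independent of $H^\circ$. Thus (\ref{gci}) applies to ${\cal A}$ and $-{\cal A}$.

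Lastly, $\gamma$ conditioned on a convex body is the image of $\gamma$ under a contraction \cite{C}. Under this conditioned measure, a real $1$-Lipschitz function therefore deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

\subsection{The random walk}

\begin{lemma}\label{walk}
Let $\Lambda$ be a torus, $0<\eta\le1$, $\eta\le\eta'\le2$, and $R=\sum_{t\ge1}m(\eta')^{2t-2}S^t$. If $\alpha=c\eta^{1/4}/b$ with small $c$, then
$$\sum_yR_{xy}e^{2\alpha|x-y|}\le C\eta'^{-1/2},\qquad R_{xy}e^{2\alpha|x-y|}\le C\rho(\eta),\qquad\sum_yR_{xy}^2\le C\Gamma(\eta).$$
\end{lemma}

{\it Proof.} We have $s\le Cb^{-d}$ everywhere, and $s\ge cb^{-d}$ on a cube of side $cb$. Hence $1-|\hat s(\xi)|\ge c\min(1,b^2|\xi|^2)$ and $N^{-1}\sum_\xi|\hat s(\xi)|^2\le Cb^{-d}$. Fourier inversion gives, for $t\ge2$,
$$(S^t)_{xy}\le N^{-1}\sum_\xi e^{-ctb^2|\xi|^2}+Cb^{-d}e^{-ct}\le C\pi_t,\qquad\pi_t=N^{-1}+b^{-d}t^{-d/2}.$$
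The final bound is also true for $t=1$. The walk has symmetric steps of length at most $b$, so
$$\sum_y(S^t)_{xy}e^{4\alpha|x-y|}\le Ce^{Ct\alpha^2b^2}.$$
Split the walk at its midpoint $u$ and use $e^{2\alpha|x-y|}\le e^{4\alpha|x-u|}+e^{4\alpha|u-y|}$. This gives
$$(S^t)_{xy}e^{2\alpha|x-y|}\le C\pi_te^{Ct\alpha^2b^2}.$$
Since $m(\eta')\le e^{-c\sqrt{\eta'}}$, the three quantities in the lemma are bounded by constant multiples of
$$\sum_te^{-ct\sqrt{\eta'}},\qquad\sum_t\pi_te^{-ct\sqrt\eta},\qquad\sum_tt\,\pi_te^{-ct\sqrt\eta}.$$
These sums are $O(\eta'^{-1/2})$, $O(\rho(\eta))$ and $O(\Gamma(\eta))$. $\Box$

\subsection{Band truncation of the resolvent}

\begin{lemma}\label{schur}
In the setting of Subsection 4.2, $\|S\circ G\|\le C\Gamma$ with $\nu$-probability at least $1-2b^{-A}$.
\end{lemma}

{\it Proof.} We work on ${\cal K}$, where $\|G_{JJ}\|\le C(1+|J|\Gamma)$ for all rectangles with sides at most $2b$. Divide $\Lambda$ into rectangles with sides between $b/2$ and $b$. The matrix $S\circ G$ connects only neighboring rectangles. So it suffices to bound $(S\circ G)_{JJ}$ for $J$ with sides at most $2b$. As $L\ge5b$, we may regard $J$ as a subset of ${\mathbb Z}^d$.

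In case (A), Fourier inversion for $\psi$ represents $(S\circ G)_{JJ}$ as an integral of unitary conjugates of $G_{JJ}$, against a measure of total variation at most $Cb^{-d}$. Its norm is thus at most $Cb^{-d}(1+b^d\Gamma)\le C\Gamma$.

In case (B), decompose the strip $\{|x-y|\le b/2\}\subset{\mathbb Z}^2$ into maximal dyadic squares, and intersect them with $J\times J$. The squares of side $l$ lie in the region $b/2-4l<|x-y|\le b/2$, so every row and every column meets a bounded number of them. Therefore
$$\|(S\circ G)_{JJ}\|\le\frac Cb\sum_{l=2^i\le b}\omega_l,$$
where $\omega_l$ is the largest norm of a block $G_{J_1J_2}$ coming from a square of side $l$. Since $G\ge0$,
\begin{equation}\label{om1}
\omega_l\le\max\|G_{J_1J_1}\|^{1/2}\|G_{J_2J_2}\|^{1/2}\le C(1+l\,\Gamma).
\end{equation}

If $l\le b/8$, the intervals $J_1$ and $J_2$ are disjoint. Then ${\bf E}_\nu G_{J_1J_2}=0$, because $\nu$ is invariant under conjugation by diagonal sign matrices. For unit vectors $u_1,u_2$, the function $u_1^*Gu_2$ is $C\vep^{-2}b^{-1/2}$-Lipschitz on the convex support of $\nu$, in the norm $|\cdot|_S$. We apply the concentration bound of Subsection 5.1 on nets of cardinality $C^l$. With $\nu$-probability at least $1-b^{-A}$, for all $J$ and all such $l$,
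\begin{equation}\label{om2}
\omega_l\le C\vep^{-2}\sqrt{(l+\log b)/b}.
\end{equation}
If $\vep\le b^{-1/10}$, we use (\ref{om1}) for every $l$. Otherwise we use (\ref{om2}) for $l\le\vep^4b/8$ and (\ref{om1}) for larger $l$. In both cases
$$\sum_l\omega_l\le C\log(2/\vep)+Cb\Gamma\le Cb\Gamma,$$
because $b\Gamma\ge\vep^{-3/4}$. $\Box$

\end{document}
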